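# Retimed formations on Lissajous curves for surveillance with larger agents and smaller sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borkar et al. showed that $N$ agents on a Lissajous curve can patrol a $2A\times 2B$ rectangle without collisions and detect a rogue element. Their sensing radius is $\sin(\pi/N)\sqrt{A^2+B^2}$, and their admissible agent radius has order $N^{-2}$. This paper improves both quantities for planar agents with a speed limit and no acceleration limit. For curves of bounded frequency ratio, a change of timing alone raises the agent radius to order $N^{-1}$, with the same curve, sensors, speed limit and coverage time bound. A second formation needs a sensing radius of only $(1+\epsilon)\min(A,B)/N$. It admits agents of radius of order $N^{-1}$ and detects every continuously moving target confined to the rectangle, within a time independent of $N$. The constants depend on the rectangle and on the frequency ratio bound or $\epsilon$. No strategy guarantees detection with sensing radius below $\min(A,B)/N$, and the order $N^{-1}$ for the agent radius is optimal in both results.

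## 1. Introduction

Surveillance by agents that share one closed curve has the advantage that each agent eventually inspects the whole region. Theorem 1 of Borkar, Hangal, Arya, Sinha and Vachhani [1], which collects the results of [2], places $N=a+b$ agents on a Lissajous curve with frequencies $a,b$. The agents move at a common constant parametric speed and meet three objectives:

- **O1.** *The rectangle $\mathcal R=[-A,A]\times[-B,B]$ is covered repeatedly.*
- **O2.** *Agents of non-zero radius avoid collisions and obey a speed limit $V$.*
- **O3.** *A rogue element starting at the centre is detected before it escapes.*

The sensing radius, the bound on the agent radius and the coverage time in that result are

$$
r_0=\sin\frac{\pi}{N}\sqrt{A^2+B^2},\qquad
r_{du}=\frac{AB\sin(\pi/N)}{\sqrt{A^2a^2+B^2b^2}},\qquad
T_{cov}=\frac{2\pi\sqrt{A^2a^2+B^2b^2}}{NV}.
$$

For a fixed rectangle, $r_{du}$ has order $N^{-2}$. The contributions of this paper are:

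1. **Larger agents (Theorem 1).** If $a/b$ and $b/a$ are bounded, the same formation can be retimed to admit agents of radius $c/N$. Objectives O1–O3 and the bounds $r_0$, $V$ and $T_{cov}$ are all retained.
2. **Smaller sensors (Theorem 2).** For targets confined to $\mathcal R$, another Lissajous formation has sensing radius $(1+\epsilon)\min(A,B)/N$ and agent radius $c_\epsilon/N$. For large $N$ and small $\epsilon$, this divides $r_0$ by about $4.44$ on a square, and by more on other rectangles. Its detection time bound is larger, but independent of $N$.
3. **Matching limits (Proposition 2).** This sensing threshold and this order of agent size are optimal among all planar strategies. With sensing radius of order $N^{-1}$, a common constant parametric speed cannot give agent radius beyond order $N^{-2}$.

As in [1], speed is constrained and acceleration is not. Our trajectories are $C^\infty$, but we claim no acceleration bound uniform in $N$. The constants $c,c_\epsilon$ are not optimised, so the gain in agent size is established for large teams.

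Section 2 reviews related work, and Section 3 introduces coordinates. Section 4 constructs the retiming, and Section 5 applies it to the two formations. Section 6 gives the limits, and Section 7 concludes.

## 2. Literature survey

The elliptical formation, and its use as a collapsing ring of sensors, are due to Borkar et al. [1–3]. Boldrer et al. [4] maintain this formation by time-inverted Kuramoto feedback. Nath and Ghose [6] use Lissajous curves to cover structures.

The closest later work is that of Boldrer, Krátký and Saska [5]. They state the detection guarantee for arbitrary moving targets, with the same $r_0$ and $r_{du}$. They describe the size bound as restrictive and relieve it by motion in a third dimension, with parameters selected empirically or numerically. They also observe that about half of the ring suffices for detection. Per working agent, this corresponds to a sensing radius of about $\pi\sqrt{A^2+B^2}/(2N)$. Theorem 2 improves on that value by an asymptotic factor of at least $\pi/\sqrt2$ as $\epsilon\to0$. Both of our theorems remain in the plane.

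Changing speeds along fixed paths is a classical way to avoid collisions [7], and Soltero, Smith and Rus [8] use stopping policies for persistent monitoring. The additional difficulty here is that stopping an agent can open a gap in the sensor ring. We therefore thin the ring at a sequence of scales, and hold back only agents whose sensors are redundant.

Adams, Adams and Roberts [9] prove that the cost of sweeping a convex domain with a curve equals its width. Proposition 2(i) is an elementary analogue for discs in a rectangle, and we claim no novelty for that principle.

## 3. Preliminaries

We consider the non-degenerate curves

$$
\gamma(s)=(A\cos as,\ B\sin bs),\qquad \gcd(a,b)=1,\quad a\text{ odd}. \tag{1}
$$

An agent senses the closed disc of radius $r_s$ about its position. A *target* is any continuous path, with no bound on its speed.

**Notation.** Put

$$
n=a+b,\quad \alpha=a/n,\quad \beta=b/n,\quad h=2\pi/n,\quad \Pi(u,v)=(A\cos u,B\cos v).
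$$

Fix $\mu\in(0,1/2]$ with $\alpha,\beta\ge\mu$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $A,B,\mu$. The letter $d$ denotes physical distance, that is, distance after applying $\Pi$.

### Lanes and corner coordinates

We use the classical unfolding $\gamma(s)=\Pi(as,bs-\pi/2)$, and call $(u,v)$ modulo $2\pi$ a *phase*. By Bézout's identity, the phases of $\gamma$ lift to the lines

$$\beta u-\alpha v\in h(\mathbb Z+a/4).$$

We call these lines *lanes*.

The points of $(\pi\mathbb Z)^2$ map to the corners of $\mathcal R$. For a displacement $(\tilde u,\tilde v)$ from such a point, define

$$
\phi=\beta\tilde u-\alpha\tilde v,\quad \theta=\beta\tilde u+\alpha\tilde v,\quad
M=\max(|\phi|,|\theta|),\quad m=\min(|\phi|,|\theta|).
$$

Forward motion keeps $\phi$ fixed and increases $\theta$. Since $a$ is odd, the lane values of $\phi$ form either $h(\mathbb Z+\frac14)$ or $h(\mathbb Z-\frac14)$. Distinct lanes therefore satisfy

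$$
|\phi|\ge h/4,\qquad \big||\phi|-|\phi'|\big|\ge h/2. \tag{2}
$$

The *box* of a corner is the set of phases with $|\tilde u|,|\tilde v|\le1$. The four boxes are disjoint, and each is the full preimage of a neighbourhood of its corner in $\mathcal R$.

### Regular formations

A *front* is a moving line of phases

$$
z_\tau(\psi)=(u_0-\lambda\psi+\alpha\tau,\ v_0+\psi+\beta\tau),\qquad \psi\in J.
$$

Either $J$ is a closed interval of length at most $4$ and $\mu\le\lambda\le1$, or $J=\mathbb R/2\pi\mathbb Z$ and $\lambda=1$. We call $\tau$ the *clock*.

A formation is *$\mu$-regular* if its agents have distinct labels $\psi_i\in J$, each $z_0(\psi_i)$ lies on a lane, and every closed subinterval of $J$ of length $h/\mu$ contains a label. The *nominal phase* of agent $i$ is $z_\tau(\psi_i)$.

Two points of a front differ by $(-\lambda\Delta\psi,\Delta\psi)$ modulo $2\pi$, with $|\Delta\psi|\le4$. If both lie in one box, this is their actual difference there, because $4+2<2\pi$. Then $|\Delta\phi|=(\alpha+\beta\lambda)|\Delta\psi|$ and $|\Delta\theta|=|\alpha-\beta\lambda||\Delta\psi|$, so

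$$
\mu|\Delta\psi|\le|\Delta\phi|\le|\Delta\psi|,\qquad |\Delta\theta|\le(1-\mu^2)|\Delta\phi|. \tag{3}
$$

**Lemma 1.** *Put $\xi=(\theta+\phi)^2$ and $\eta=(\theta-\phi)^2$.*

(i) *Two phases in one box satisfy $d\asymp|\Delta\xi|+|\Delta\eta|$.*

(ii) *They also satisfy $d\gtrsim e\max(e,M-m)$, where $e=\max(|\Delta M|,|\Delta m|)$ and $M-m$ is evaluated at either phase.*

(iii) *The nominal phases of two agents have lifts on distinct lanes such that, in the coordinates of some point of $(\pi\mathbb Z)^2$,*

$$d\gtrsim\max(M,M')\,\big||\phi|-|\phi'|\big|\gtrsim h^2.$$

The proof is in the appendix.

## 4. Formation retiming strategy

Consider a $\mu$-regular formation. By Lemma 1(iii), distances much smaller than $h$ arise only near the corners. Each time the front passes a corner, we take the following steps:

- Select nested, increasingly sparse sets of agents to carry the front into the corner.
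- Stop the redundant agents at entry gates.
- Pause the clock and send them through the corner in convoy.
- Hold them at exit gates until their nominal phases catch up.

Fix $0<\delta\le\mu^2/100$, and set

$$
L=100/\mu^2,\qquad w_\ell=\delta L^{-\ell},\qquad h_\ell=\tfrac12hL^\ell,\qquad \rho=w_\ell h_\ell=\tfrac12\delta h.
$$

If $h_0>w_1$, the nominal motion already has $d\gtrsim h^2\gtrsim\rho$, and we leave it unchanged. Otherwise, let $\ell^*$ be the largest index with $h_\ell\le w_{\ell+1}$. At each corner write $Q_\ell=\{M\le w_\ell\}$. On $Q_0$ we have $|\tilde u|,|\tilde v|\le1/100$.

### 4.1. Selection of agents

A *visit* is a maximal clock interval during which one nominal phase lies in the set $Q_0$ of a given corner. Its length is $\delta/(\alpha\beta)\le1/100$.

Suppose two visits to one corner have midpoints at most $1/2$ apart. At either midpoint, both nominal phases lie in the box. By (3), the midpoints are then at most $1/100$ apart. Visits thus fall into groups, called *passages*, and midpoints from different passages at one corner are more than $1/2$ apart. The members of a passage occupy distinct lanes.

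Fix a passage, and let $S_0$ be its set of members. For $1\le\ell\le\ell^*$, consider the cells $[jh_\ell,(j+1)h_\ell)$ contained in $[0,w_\ell]$. Form $S_\ell\subset S_{\ell-1}$ as follows:

- For each $j\equiv1\pmod4$, select one agent with $\phi$ in cell $j$, if there is one.
- For each $j\equiv3\pmod4$, select one agent with $-\phi$ in cell $j$, if there is one.

Put $S_{\ell^*+1}=\varnothing$. By this construction and (2), distinct members of $S_\ell$ satisfy

$$
h_\ell/2\le|\phi_i|\le w_\ell,\qquad \big||\phi_i|-|\phi_j|\big|\ge h_\ell. \tag{4}
$$

For $0\le\ell\le\ell^*$, the agents *held at level $\ell$* are

$$H_\ell=\{i\in S_\ell\setminus S_{\ell+1}:\ |\phi_i|\le w_{\ell+1}\}.$$

Choose a gate value $g_\ell\in[w_\ell/4,w_\ell/2]$ with

$$
\big|g_\ell-|\phi_i|\big|\ge h_\ell/2\qquad\text{for all }i\in S_\ell. \tag{5}
$$

This is possible because the excluded values form disjoint open intervals of length $h_\ell\le w_\ell/4$.

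An agent is *running* when it follows its nominal phase. An agent of $H_\ell$ stops at $\theta=-g_\ell$ and is then *waiting*. When the last agent of $H_\ell$ arrives, (3) places all their nominal phases in

$$
-g_\ell\le\theta\le-g_\ell+2w_{\ell+1}.
$$

At this moment the clock pauses, and the agents of $H_\ell$ move to $\theta=g_\ell$ as described below. Between the gates they are *crossing*. They wait at the exit gate, the clock resumes, and each runs again when its nominal phase arrives. Convoys due at the same clock value are executed one after another.

### 4.2. Convoy through a corner

The agents of $H_\ell$ with $\phi>0$ cross first, followed by those with $\phi<0$. For either group, list the absolute lane values as $\phi_1<\phi_2<\cdots$. In an auxiliary time $t$, set

$$
t_1=0,\qquad t_{k+1}-t_k=\phi_{k+1}^2-\phi_k^2+2\rho+\rho^2/\phi_k^2.
$$

Agent $k$ follows the increasing trajectory

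$$
\theta_k(t)=\operatorname{sgn}(t-t_k)\left(\sqrt{\phi_k^2+|t-t_k|}-\phi_k\right),
$$

clipped to $[-g_\ell,g_\ell]$.

**Claim 1.** *Two crossing agents satisfy $d\gtrsim\rho$. The convoy can be completed at speed at most $V$ in time $\lesssim w_\ell^2/V$.*

**Proof.** A crossing agent has

$$G_k:=\max(\xi_k,\eta_k)=(|\theta_k|+\phi_k)^2=\phi_k^2+|t-t_k|.$$

Take $k<j$ and put $D=t_j-t_k$. If $t\le t_k$ or $t\ge t_j$, then

$$|G_k-G_j|\ge D-(\phi_j^2-\phi_k^2)\ge2\rho.$$

If $t_k<t<t_j$, put $Y=\phi_k\theta_k+\phi_j|\theta_j|$. Then

$$
2\rho+\rho^2/\phi_k^2\le D=2Y+\theta_k^2+\theta_j^2\le2Y+Y^2/\phi_k^2.
$$

Hence $Y\ge\rho$, and the two values of $\xi-\eta$ differ by $4Y$. In both cases Lemma 1(i) gives $d\gtrsim\rho$.

By (4), $\phi_k\ge kh_\ell/2$. The auxiliary duration is therefore

$$
\lesssim w_\ell^2+\rho\,\frac{w_\ell}{h_\ell}+\frac{\rho^2}{h_\ell^2}\sum_{k\ge1}k^{-2}\lesssim w_\ell^2.
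$$

Finally, $|\dot\xi_k|,|\dot\eta_k|\le|\dot G_k|=1$, so physical speeds are $\lesssim1$. Rescaling time proves the claim. ∎

### 4.3. Collision-free motion

**Claim 2.** *All pairs of agents satisfy $d\gtrsim\rho$ at all times.*

**Proof.** An agent in $Q_0$ also has its nominal phase in $Q_0$, so it belongs to the current passage. A member with $|\phi|\le w_\ell$ that is not in $S_\ell$ belongs to $H_k$ for some $k<\ell$. Since $g_k>w_\ell$, it can be in $Q_\ell$ only while crossing. This gives:

**(F1)** A running agent in $Q_\ell$ belongs to $S_\ell$, for $0\le\ell\le\ell^*+1$.

During a convoy of level $k<\ell$, (3) shows that the nominal phases of $H_\ell$ have $\theta\le-g_k+2w_{k+1}<-g_\ell$. Those agents are still running. Hence:

**(F2)** While an agent of $H_\ell$ is waiting, every agent in $Q_\ell$ belongs to $S_\ell$.

A phase in $Q_0$ is at distance $\gtrsim1$ from every phase outside its box. In Cases 2 and 3 we may therefore assume that both agents lie in one box.

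*Case 1: both agents are running.* Use the coordinates of Lemma 1(iii), and let $X=\max(M,M')$. If $X>w_0$, then (2) gives $d\gtrsim\rho$. Otherwise (F1) excludes $X\le w_{\ell^*+1}$. So $w_{\ell+1}<X\le w_\ell$ for some $\ell\le\ell^*$, and both agents belong to $S_\ell$. By (4), $d\gtrsim w_{\ell+1}h_\ell\asymp\rho$.

*Case 2: one agent is waiting at level $\ell$.* It has $(M,m)=(g_\ell,|\phi|)$ and $M-m\ge w_\ell/5$. If the other agent is outside $Q_\ell$, then $e\ge w_\ell/2$. Otherwise it belongs to $S_\ell$ by (F2). Its value $|\phi'|$ equals $m'$ or $M'$, and (4) or (5), respectively, gives $e\ge h_\ell/2$. Lemma 1(ii) yields $d\gtrsim\rho$.

*Case 3: one agent is crossing at level $\ell$, and the other is running.* Write $w=w_{\ell+1}$. The crossing agent has $m\le w$ and $M\le g_\ell$. Let $(\phi',\theta')$ be the running agent. Comparing it by (3) with the nominal phase of the last arrival at the gate gives

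$$|\theta'+g_\ell|\le(1-\mu^2)(|\phi'|+w).$$

If $|\phi'|>g_\ell+w$, then $e\ge w$. Otherwise

$$|\theta'|\ge\mu^2g_\ell-2w\ge23w.$$

If in addition $|\phi'|\ge2w$, then $m'\ge2w$, and again $e\ge w$.

In the remaining situation, $|\phi'|<2w$ and $|\theta'|\le g_\ell+3w\le w_\ell$. The running agent then belongs to $S_\ell$ by (F1), and has $m'=|\phi'|$ and $M'-m'\ge21w$. If $M\le w$, then $e\ge w$. If $M>w$, then $m=|\phi|$, and (4) gives $e\ge h_\ell$.

In every situation, Lemma 1(ii) and $h_\ell\le w$ give $d\gtrsim wh_\ell\asymp\rho$.

Two crossing agents are covered by Claim 1. ∎

### 4.4. Sensor coverage of the front

**Claim 3.** *Let $\psi\in J$ be at distance at least $\mu$ from any end of $J$. At every instant, either all agents with labels within $h/\mu$ of $\psi$ are running, or some agent is at distance $\lesssim\rho$ from $\Pi(z_\tau(\psi))$.*

**Proof.** Suppose one of these agents is not running. Its nominal phase has $M\le\delta/2$ at some corner. Since $h/\mu\le\delta/2$, the point $z=z_\tau(\psi)$ lies in $Q_0$.

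By (3), the front through $z$ extends across the whole range $|\phi|\le\delta$, with $|\theta|\le3\delta$ there. All agents whose nominal phases lie on this arc belong to the current passage. We first show that, for $0\le\ell\le\ell^*$:

**(D)** Every closed subinterval of $[-w_\ell,w_\ell]$ of length $Lh_\ell/10$ contains the lane value of a member of $S_\ell$.

For $\ell=0$, this follows from regularity and (3). If (D) holds at level $\ell-1$, then every cell of level $\ell$, and its negative, contains a candidate for selection. An interval of length $10h_\ell$ has a part of length $5h_\ell$ on one side of zero. That part contains four consecutive cells or their negatives, and hence a selected value. Since $L\ge100$, (D) follows.

Let $\ell\le\ell^*$ be the largest index with $z\in Q_\ell$. We find a running agent with $|\phi_i-\phi(z)|\lesssim h_\ell$. Recall that $Lh_\ell\le w_\ell$.

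Members of $S_\ell$ with $|\phi_i|>w_{\ell+1}$ are never held in this passage, and (D) shows that they exist. If $|\phi(z)|>w_{\ell+1}$, then (D) provides one within $Lh_\ell/10$ of $\phi(z)$. If $\ell=\ell^*$, any of them will do, since $w_{\ell^*}<L^3h_{\ell^*}$.

Otherwise $\ell<\ell^*$ and $|\phi(z)|\le w_{\ell+1}<|\theta(z)|$. By (D), some member of $S_{\ell+1}$ has

$$|\phi_i-\phi(z)|\le Lh_{\ell+1}/10\le w_{\ell+1}/10.$$

By (3), its nominal phase has $|\theta|>0.9\,w_{\ell+1}$. This exceeds every gate value of level $\ell+1$ or higher, so the agent is running.

The agent found and the point $z$ both have $M\lesssim w_\ell$. By (3), their coordinates differ by $\lesssim h_\ell$. Lemma 1(i) gives $d\lesssim w_\ell h_\ell=\rho$. ∎

### 4.5. Smoothness and timing

The construction is summarised by the following proposition.

**Proposition 1.** *For every $\varepsilon>0$ there is $c=c(A,B,\mu,\varepsilon)>0$ with the following property. Take a $\mu$-regular formation and a smooth positive clock rate, $2\pi$-periodic in $\tau$, under which nominal speeds are at most $V$. Then there is a periodic $C^\infty$ motion on $\gamma$, with a continuous non-decreasing clock, such that:*

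(a) *Agents never reverse and have speed at most $V$. In one period, each completes one lap and the clock advances by $2\pi n$.*

(b) *All pairwise distances exceed $ch$.*

(c) *Any clock advance of at most $2\pi$ takes at most $\varepsilon/V$ longer than in the nominal motion.*

(d) *At every instant and for each $\psi$ as in Claim 3, either all agents with labels within $h/\mu$ of $\psi$ are at their nominal positions, or some agent is within $\varepsilon h$ of $\Pi(z_\tau(\psi))$.*

**Proof.** Make the selections periodically, with clock period $2\pi n$, and use the given rate between convoys. A clock interval of length $2\pi$ meets a bounded number of passages. By Claim 1, their total delay is $\lesssim\sum_\ell w_\ell^2/V\lesssim\delta^2/V$.

Choose $\delta$ so that this delay is at most $\varepsilon/(2V)$ and the distance in Claim 3 is at most $\varepsilon h$. Claim 2 then gives (b).

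Each period consists of finitely many smooth pieces. Reparametrise each piece, for all agents and the clock together, by a smooth function whose derivative lies in $[0,1]$ and vanishes to all orders at the ends. The total added time per period can be made less than $\varepsilon/(2V)$. The resulting motion is $C^\infty$ and passes through exactly the same configurations. ∎

## 5. Proposed surveillance strategies

For a point $(x,y)\in\mathcal R$, write $p=\arccos(x/A)$ and $q=\arccos(y/B)$.

### 5.1. Elliptical formation with larger agents

The formation of [1] has $N=n$ agents at parameters $s+2\pi i/N$. With $\tau=Ns-\pi/2$, their phases are equally spaced on the closed front $u+v=\tau$. Thus the formation is $\mu$-regular when $a,b\ge\mu N$. The image of the front is the possibly degenerate ellipse

$$
\mathcal E_\tau=\{(x,y)\in\mathcal R:E_\tau(x,y)=0\},\qquad
E_\tau=\frac{x^2}{A^2}+\frac{y^2}{B^2}-\frac{2xy\cos\tau}{AB}-\sin^2\tau.
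$$

**Lemma 2.** *Every point on the arc of $\mathcal E_\tau$ between two consecutive nominal positions is within $r_0$ of one of them.*

The proof is in the appendix.

**Theorem 1.** *For all $A,B>0$ and $\mu\in(0,1/2]$ there is $c>0$ with the following property. On every curve (1) with $N=a+b$ and $a,b\ge\mu N$, there is a periodic $C^\infty$ forward motion of $N$ agents with sensing radius $r_0$ such that:*

1. *Agents of radius $c/N$ never collide, and their speeds are at most $V$.*
2. *The team covers $\mathcal R$ in every time interval of length $T_{cov}$. Each agent alone covers it within $NT_{cov}$.*
3. *Every target confined to $\mathcal R$ is detected in every time interval of length $T_{cov}$. A target starting at any time at the centre, or anywhere inside $\mathcal E_\tau$, cannot leave $\mathcal R$ undetected.*

**Proof.** We first save enough time to pay for the convoys. Put $U=\sqrt{A^2\alpha^2+B^2\beta^2}$ and $\kappa=\min(A\alpha,B\beta)$, so that $T_{cov}=2\pi U/V$. On the front,

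$$\cos^2u+\cos^2v=1+\cos\tau\cos(u-v)\ge\tfrac12\sin^2\tau.$$

It follows that

$$A^2\alpha^2\sin^2u+B^2\beta^2\sin^2v\le U^2-\tfrac12\kappa^2\sin^2\tau.$$

The clock rate $V(U^2-\frac12\kappa^2\sin^2\tau)^{-1/2}$ therefore respects the speed limit. Since $\sqrt{U^2-X}\le U-X/(2U)$, an advance of $2\pi$ takes at most $T_{cov}-\pi\kappa^2/(4UV)$.

Apply Proposition 1 with

$$\varepsilon=\frac{\mu^2\min(A,B)^2}{4\max(A,B)}.$$

Then $\varepsilon\le\pi\kappa^2/(4U)$, so the clock advances by at least $2\pi$ in every time interval of length $T_{cov}$. Also $\varepsilon h\le r_0$, since $\sin(\pi/N)\ge2/N$. By Lemma 2 and part (d), the whole of $\mathcal E_\tau$ is sensed at every instant. Parts (a) and (b) give statement 1 and a lap time of at most $NT_{cov}$.

Detection now follows by the collapsing ring principle of [2]. Every clock interval of length $2\pi$ contains some $[k\pi,(k+1)\pi]$. After a reflection of $\mathcal R$, we may take $k=0$. Along a target in $\mathcal R$, the quantity $|p-q|-\tau$ is non-negative at $\tau=0$ and non-positive at $\tau=\pi$. When it vanishes, one of the phases $\pm(p,-q)$ lies on the front, and the target is detected.

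Stationary targets give coverage by the team. In particular, $\mathcal R$ lies within $r_0$ of $\gamma$, so each agent covers it in one lap.

Finally, a target inside the ellipse has $E_\tau<0$, and it stays in $\mathcal R$ while this holds. When $\tau$ reaches the next multiple of $\pi$, we have $E_\tau\ge0$ everywhere. So the target meets $\mathcal E_\tau$ before it can leave. The centre always lies inside or on $\mathcal E_\tau$. ∎

**Remark 1.** The frequency condition holds for the curves selected by Algorithm 1 of [1], with $\mu$ depending only on $A/B$ and with the axes exchanged when $a$ is even. That algorithm takes an integer coprime to $N$ nearest to $B^2N/(A^2+B^2)$, and the gaps between integers coprime to $N$ are $o(N)$.

### 5.2. Line formation with smaller sensors

Label the axes so that $A\ge B$. We now use a nearly vertical front, on which the agents have nearly equal physical spacing during selected sweeps.

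**Theorem 2.** *Let $A\ge B$ and $0<\epsilon\le1$, and let $K$ be the least even integer with $K\ge64A/(\epsilon B)$. There is $c_\epsilon=c_\epsilon(A,B)>0$ with the following property. For every $N\ge1$, the curve (1) with $(a,b)=(KN+1,N)$ carries a periodic $C^\infty$ forward motion of $N$ agents with*

$$r_s=(1+\epsilon)B/N$$

*such that:*

1. *Agents of radius $c_\epsilon/N$ never collide, and their speeds are at most $V$.*
2. *The team covers $\mathcal R$ in every time interval of length $4KA/V$. Each agent alone covers it within $7KNA/V$.*
3. *Every target confined to $\mathcal R$ is detected in every time interval of length $4KA/V$.*

**Proof.** Put $\nu=b/a\in[1/(K+1),1/K)$ and $\sigma=\alpha\tau$. Use the front

$$
u=\sigma-\psi/K,\qquad v=\psi+\nu\sigma,\qquad \psi\in J=[-8/K,\ \pi+8/K].
$$

*Placement.* Give $J$ the weight $f(\psi)=B|\sin\psi|+8A/K$. Then $f\le9B/8$, and the total weight $W$ satisfies

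$$2B\le W\le2B+33A/K\le3A.$$

Divide $J$ into $N$ intervals of equal weight. Each has length at most $3K/(8N)$, and its weighted midpoint is at least $8/(9N)$ from its ends.

Lanes meet the front at label spacing $h/(\alpha+\beta/K)\le2h$, and $h\le2\pi/(KN)$. We can therefore put one agent inside each interval, on a lane and within $h$ of the weighted midpoint. Since $K^2h\ge3K/(4N)$ and $\beta\ge1/(K+2)$, the formation is $\mu$-regular with $\mu=K^{-2}$.

*Sweeps.* Among any $K+1$ consecutive integers there is a $k$ with $|\nu k-l|\le\nu/2$ for some integer $l$. Call $\sigma\in[k\pi-1,k\pi+5]$ a *sweep*. Every $\sigma$-interval of length $(K+3)\pi$ contains a sweep.

During a sweep, $\zeta=\nu\sigma-l\pi$ satisfies $|\zeta|\le7/K$. Hence

$$
\left|\partial_\psi\Pi(z_\tau(\psi))\right|\le A/K+B|\sin(\psi+\zeta)|\le f(\psi).
$$

The distance from a point of the front to the nominal position of the agent of its interval is thus at most

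$$
\frac{W}{2N}+\frac{9Bh}{8}\le\frac{B+24A/K}{N}\le r_s.
$$

Apply Proposition 1 with $\dot\sigma=V/\sqrt{A^2+\nu^2B^2}$ and $\varepsilon=B/2$. This gives statement 1. Since $\varepsilon h\le r_s$, part (d) shows that all points of the front with $\psi\in[-7/K,\pi+7/K]$ are sensed throughout each sweep.

*Detection.* Subtracting $(k\pi,l\pi)$ from all phases only reflects $\mathcal R$. In the reflected coordinates, consider along a target the quantity

$$p+(q-\zeta)/K-(\sigma-k\pi).$$

It is positive at the start of the sweep and negative at the end. When it vanishes, the target is on the front at the label $\psi=q-\zeta\in[-7/K,\pi+7/K]$, and is detected.

*Timing.* A $\sigma$-advance of $(K+3)\pi$ has nominal duration at most $3.3KA/V$, and retiming adds at most $(K+3)B/(2V)$. The sum is below $4KA/V$. A lap has nominal duration at most $6.4KNA/V$, and retiming adds at most $nB/(2V)$. This sum is below $7KNA/V$. Coverage follows as in Theorem 1. ∎

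**Remark 2.** Without retiming, this formation moves at a constant parametric speed, as in [1]. It then has the same sensing radius and time bounds, and Lemma 1(iii) gives an agent radius of order $N^{-2}$. Unlike the formation of Theorem 1, it does not enclose a target that is free to leave $\mathcal R$.

## 6. Limits on sensing range and agent size

**Proposition 2.** *Let $A\ge B$, and let $N$ agents move continuously in the plane.*

(i) *If $r_s<B/N$, some target in $\mathcal R$ is never detected.*

(ii) *The same holds if $r_s<B$ and all pairwise distances remain at least $D$, for some $D>4r_s$.*

(iii) *Covering $\mathcal R$ at speed at most $V$ takes time at least $(4AB-\pi Nr_s^2)/(2Nr_sV)$.*

(iv) *Suppose $N\ge2$ agents move on a curve (1) at a common non-zero constant parametric speed, with arbitrary offsets, and cover $\mathcal R$ with $r_s\le B/2$. Then two of them come within $8\pi^2Ar_s/(BN)$ of each other.*

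The proof is in the appendix.

By (i) and Theorem 2, the exact threshold for the sensing radius is $\min(A,B)/N$ for every $N$. Requiring all agents to traverse one Lissajous curve does not raise it.

Now let $r_s$ have order $N^{-1}$. By (ii), guaranteed detection limits the agent radius to $2r_s$ for large $N$, so both theorems attain the optimal order. By (iii), applied to the team and to a single agent, their time bounds also have the optimal order in $N$. By (iv), no choice of offsets at a common constant parametric speed can replace the retiming.

## 7. Conclusion

For bounded frequency ratios, the $N^{-2}$ restriction on agent size in [1] comes from the timing of the motion. Retiming raises it to the optimal order $N^{-1}$ while the sensor ring stays closed. For targets confined to the rectangle, a second formation combines this order with a sensing radius arbitrarily close to the best possible. We have not determined the best constant in the agent radius, or the cost of imposing an acceleration limit.

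## Appendix

**Proof of Lemma 1.** In a box, put $p=|\tilde u|$ and $q=|\tilde v|$. For $p,p'\in[0,1]$,

$$|\cos p-\cos p'|=2\sin\frac{p+p'}2\left|\sin\frac{p-p'}2\right|\asymp|p^2-p'^2|.$$

Since $\xi=4\beta^2p^2$ and $\eta=4\alpha^2q^2$, this proves (i).

Next, $M=\beta p+\alpha q$ and $m=|\beta p-\alpha q|$. Thus $e\le\max(|\Delta p|,|\Delta q|)$ and $p,q\ge(M-m)/2$. Part (ii) follows from $|p^2-p'^2|\ge|\Delta p|\max(|\Delta p|,p)$ and the same bound for $q$.

For (iii), choose lifts that differ by $(-\lambda\Delta\psi,\Delta\psi)$ with $0<|\Delta\psi|\le4$. They lie on distinct lanes. Denote their midpoint by bars, and centre the coordinates at a point of $(\pi\mathbb Z)^2$ nearest to it. We have

$$
|\Delta x|=2A\left|\sin\frac{\Delta u}2\sin\bar u\right|,\qquad
|\Delta y|=2B\left|\sin\frac{\Delta v}2\sin\bar v\right|. \tag{6}
$$

Hence $d\gtrsim XY$, where $X=\max(|\bar\phi|,|\bar\theta|)$ and $Y=|\Delta\phi|$. Both $X$ and $Y$ are at least $\frac12\big||\phi|-|\phi'|\big|$. Since $|\Delta\theta|\le Y$, we also have $\max(M,M')\le X+Y/2$. These facts and (2) prove (iii). ∎

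**Proof of Lemma 2.** Parametrise the ellipse by $(A\cos u,B\cos(\tau-u))$, and put $k=\pi/N$. Let $P$ and $P'$ be the position and the derivative at the parameter midway between the two agents. Then $|P|^2+|P'|^2=A^2+B^2$, and the arc is $P_t=P\cos t+P'\sin t$ for $|t|\le k$.

The weights $\omega_\pm=\frac12(1\pm\sin t/\sin k)$ are non-negative and sum to one. Expansion gives

$$
\sum_\pm\omega_\pm|P_t-P_{\pm k}|^2=(\cos t-\cos k)^2|P|^2+(\sin^2k-\sin^2t)|P'|^2.
$$

As $1-\cos k\le\sin k$, the right side is at most $r_0^2$. So one of the two distances is at most $r_0$. ∎

**Proof of Proposition 2.** Suppose $\mathcal F$ is a family of compact, path-connected, pairwise intersecting subsets of $\mathcal R$, and that at each time some member misses all footprints. That member also misses them at nearby times. By compactness there are times $t_0<t_1<\cdots$ tending to infinity, and sets $F_k\in\mathcal F$ that are unsensed throughout $[t_k,t_{k+1}]$. A target evades detection by moving within $F_k$ to a point of $F_k\cap F_{k+1}$ during that interval.

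(i) Let $\mathcal F$ consist of the unions of one horizontal and one vertical chord of $\mathcal R$. The footprints project onto either axis with total length at most $2Nr_s<2B$. So some member is always unsensed.

(ii) Choose $R\in(r_s,B]$ with $2R+2r_s<D$. Let $\mathcal F$ consist of the closed semicircles of radius $R$ about the origin. At most one footprint meets this circle at a time. It does so in a closed arc without antipodal points, so some closed semicircle is unsensed.

(iii) Along a path of length $\Lambda$, a footprint covers area at most $\pi r_s^2+2r_s\Lambda$. Sum this over the agents.

(iv) By the pigeonhole principle, two agents have lifts with $|\Delta u|\le2\pi/N$. At the times when $\bar v\in\pi\mathbb Z$, (6) gives $\Delta y=0$. By coprimality, the values of $\bar u$ at these times form a coset of $(\pi/b)\mathbb Z$ modulo $\pi$. At one of them $|\sin\bar u|\le\pi/(2b)$, so $d\le\pi^2A/(Nb)$. Symmetrically, some pair comes within $\pi^2B/(Na)$.

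The curve has length at most $8A\max(a,b)$. The area bound in (iii) and $r_s\le B/2$ then give $\max(a,b)\ge B/(8r_s)$, which proves (iv). ∎

## References

[1] A. V. Borkar, S. Hangal, H. Arya, A. Sinha, L. Vachhani. Reconfigurable formations of quadrotors on Lissajous curves for surveillance applications. arXiv:1812.04904, 2018.

[2] A. Borkar, A. Sinha, L. Vachhani, H. Arya. Collision-free trajectory planning on Lissajous curves for repeated multi-agent coverage and target detection. *Proc. IEEE/RSJ IROS*, 2016.

[3] A. V. Borkar, A. Sinha, L. Vachhani, H. Arya. Application of Lissajous curves in trajectory planning of multiple agents. *Autonomous Robots* 44, 2020.

[4] M. Boldrer, L. Lyons, L. Palopoli, D. Fontanelli, L. Ferranti. Time-inverted Kuramoto model meets Lissajous curves: multi-robot persistent monitoring and target detection. *IEEE Robotics and Automation Letters* 8(1), 240–247, 2023.

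[5] M. Boldrer, V. Krátký, M. Saska. Aerial robots persistent monitoring and target detection: deployment and assessment in the field. arXiv:2504.18832, 2025.

[6] S. Nath, D. Ghose. Dynamic aerial coverage of stationary and moving structures using Lissajous curves. *Journal of Guidance, Control, and Dynamics* 47(11), 2369–2385, 2024.

[7] K. Kant, S. W. Zucker. Toward efficient trajectory planning: the path-velocity decomposition. *International Journal of Robotics Research* 5(3), 1986.

[8] D. E. Soltero, S. L. Smith, D. Rus. Collision avoidance for persistent monitoring in multi-robot systems with intersecting trajectories. *Proc. IEEE/RSJ IROS*, 2011.

[9] B. Adams, H. Adams, C. Roberts. Sweeping costs of planar domains. arXiv:1612.03540, 2016.
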